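# Minimizing a quadratic function subject to $m$ quadratic constraints in time $n^{m+O(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Problem $(P_m)$: minimize a quadratic function of $n$ variables subject to $m$ quadratic constraints, one of which confines the variable to the unit ball or the unit sphere. We give a randomized algorithm which, for any feasible instance with normalized data, finds a point that is feasible and globally optimal up to an additive error $\epsilon$. It needs no convexity, Slater condition or strong duality. For fixed $m$ it takes $n^{m+3.38}(\log(n/\epsilon))^{O(1)}$ bit operations. For arbitrary $m$ and inequality constraints, it takes polynomial time per complex KKT point of a generic instance. Under the minimum-weight clique hypothesis, we also show that the exponent of $n$ cannot be smaller than $m-1$ for any $m\ge4$, even over an intersection of $m$ ellipsoids. Under that hypothesis, the exponent is thus determined up to an absolute additive constant. The algorithm is a homotopy method whose steps are counted by the ramification of an algebraic curve.

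**Keywords** Quadratically constrained quadratic programming · CDT problem · Global optimization · Homotopy continuation · Fine-grained complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 65H20

## 1 Introduction

Consider the quadratically constrained quadratic program

$$
(P_m)\qquad
\begin{aligned}
v(P_m)=\min\ & q_0(x)\\
\text{s.t. }\ & q_i(x)\le(=)\ 0,\quad i=1,\dots,m,
\end{aligned}
$$

where $x\in\mathbb R^n$, $q_i(x)=x^TQ_ix+2c_i^Tx+\alpha_i$, and $q_1(x)=\|x\|^2-1$. We scale the data so that all entries of $Q_i,c_i,\alpha_i$ lie in $[-1,1]$. The best studied cases are

- the trust region subproblem: $m=1$;
- the Celis–Dennis–Tapia (CDT) problem [12]: $m=2$;
- Problem (P) of Nguyen, Nguyen and Sheu [22]: $m=3$, where a quadratic form is minimized over the unit sphere under two homogeneous quadratic inequalities.

For $m=1$ the SDP relaxation is exact [29]. For larger $m$ it may have a gap. Ai and Zhang [3] characterized the gap instances of the CDT problem, and *Property J* of [22] does the same for (P). See [2] for a common generalization, [9] for topological certificates for three quadrics, and [10] for recent stronger relaxations. The paper [22] closes by asking how to solve (P) directly when there is a gap. The same question arises for every $m$: what does it cost to solve $(P_m)$ globally when convexity gives no help?

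For fixed $m$ the cost is polynomial. Barvinok [6] proved this for homogeneous quadratic equations. Grigoriev and Pasechnik [17] obtained the bound $n^{O(m)}$, and Bienstock [8] derived an algorithm for $(P_m)$ with logarithmic dependence on the tolerance. For $m=2$, Sakaue et al. [27] solve an eigenvalue problem of order $O(n^2)$ in $O(n^6)$ operations; see also [14].

A generic problem with $j$ active constraints has $B=2^j\binom nj$ complex KKT points [23]. A dense eigenvalue problem that contains all of them has order at least $B$. Symbolic methods have bit complexity quadratic in $B$, up to further factors and under genericity assumptions [26]. We know of no earlier bound $n^{\alpha m+O(1)}$ with $\alpha<2$ and polylogarithmic dependence on the tolerance.

In this paper we show that $\alpha=1$ is attainable and, under a standard hypothesis, optimal. Our randomized algorithm has running time linear, up to a polynomial factor, in the Delannoy number

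$$
D(m,n)=\sum_{j}\binom mj\,2^j\binom nj ,
$$

which counts the KKT points over all active sets. Each equality constraint costs a further factor of at most 2 (Theorem 1). For Problem (P) we obtain $n^{6.38}$ up to logarithmic factors, whether or not Property J holds. Conversely, an exponent below $m-1$ for some $m\ge4$ would refute the minimum-weight clique hypothesis (Theorem 3).

The algorithm follows the multihomogeneous homotopy of Morgan and Sommese [21]. The closest complexity result is that of Beltrán and Pardo [7], who find all roots of a *random* system in average time linear in its Bézout number. The smoothed bound of Bürgisser and Cucker [11] is polynomial in the reciprocal of the size of the perturbation. We can only afford a perturbation of size about $\epsilon$, so such bounds do not give polylogarithmic dependence on $1/\epsilon$.

To obtain it, we use Taylor predictors of logarithmic degree. A step is then limited by the complex singularities of the path being followed, rather than by its condition number. All paths lie on one algebraic curve, and each singular point of this curve affects only the few paths that meet there. For fixed $m$, an average path therefore sees only $O(n)$ singularities.

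High-order predictors and the role of complex singularities are familiar in numerical continuation [18,30]. Dyadic covers that avoid singularities occur in Yomdin's parametrizations [31]. Random regularization at logarithmic cost was used for matrix diagonalization in [5]. What is new here is the worst-case count of steps, amortized over all paths.

Section 2 reduces $(P_m)$ to finding well-conditioned roots of its KKT systems. Section 3 finds these roots. Section 4 proves the lower bound, and Section 5 gives examples.

## 2 $(P_m)$ with a regular KKT point

Let $0<\epsilon\le1/2$. A point is *$\epsilon$-feasible* if it violates no constraint by more than $\epsilon$. As in [8], it is an *$\epsilon$-solution* if, in addition, its objective value is at most $v(P_m)+\epsilon$. Put

$$
L=m\log_2(2n)+\log_2(1/\epsilon),
$$

and let $m_0$ be the number of equality constraints. Note that $2^{m_0}D(m,n)\le 2^m(2n+1)^m=2^{O(L)}$. In Sections 2 and 3, the letters $c$ and $C$ and the $O$-symbols refer to constants independent of $m$, $n$ and $\epsilon$.

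For $0\le j\le n$ let $N=n+j$. Let $\mathcal H=\mathcal H_{n,j}$ be the space of complex polynomial systems in $w=(x,\mu)\in\mathbb C^n\times\mathbb C^j$ that consist of

- $n$ equations that are affine in $x$ and affine in $\mu$ separately, and
- $j$ equations of degree at most two in $x$ alone.

The norm $\|H\|$ is the Euclidean norm of the coefficient vector, and $DH$ is the Jacobian matrix.

**Definition 1** A root $w$ of $H\in\mathcal H$ is *$K$-regular* if $\|w\|\le K$ and $\|DH(w)^{-1}\|\le K$.

We use the multihomogeneous Bézout theorem [21]. A system of $N$ equations of bidegrees $(a_i,b_i)$ in $(x,\mu)$ has at most as many isolated roots as the coefficient of $\xi^n\zeta^j$ in $\prod_i(a_i\xi+b_i\zeta)$. Equality holds if all its roots in $\mathbb P^n\times\mathbb P^j$ are nonsingular. For $\mathcal H$ this Bézout number is $B=2^j\binom nj$.

Replace one equation by an affine equation in $x$, and sum the resulting Bézout numbers over the $N$ choices of the equation. Call the sum $B_x$, and define $B_\mu$ in the same way. Expanding the products gives

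$$
B_x=\Big(n-\frac j2\Big)B\le nB,\qquad
B_\mu=\Big(j+\frac{j^2}{2(n-j+1)}\Big)B\le 2j^2B. \tag{1}
$$

The problem $(P_m)$ need not have any KKT point, so we first perturb it. Split each equality into two inequalities, and write all constraints as $g_i(x)\le0$, $i=1,\dots,m'$, with $m'\le2m$. Let $\gamma=\epsilon/(10n)$. Draw $p$ uniformly from $[0,\gamma]^n$ and, independently, $b$ uniformly from $[\gamma,2\gamma]^{m'}$. Consider

$$
v(p,b)=\min\{q_0(x)+p^Tx:\ g_i(x)\le b_i,\ i=1,\dots,m'\}. \tag{2}
$$

Suppose that $(P_m)$ is feasible. Then the feasible set of (2) is compact and contains that of $(P_m)$. Every minimizer $x^*$ of (2) is $(\epsilon/5)$-feasible for $(P_m)$ and satisfies $q_0(x^*)\le v(P_m)+\epsilon/4$.

Call an index set $S$ *admissible* if $|S|\le n$ and $S$ does not contain both halves of an equality. At most $2^{m_0}\binom mj$ admissible sets have size $j$. For such a set define

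$$
F_S(x,\mu)=\Big(\nabla q_0(x)+p+\sum_{i\in S}\mu_i\nabla g_i(x),\ \ (g_i(x)-b_i)_{i\in S}\Big)\in\mathcal H_{n,j}.
$$

The next lemma is a quantitative form of the generic regularity theorem of Spingarn and Rockafellar [28].

**Lemma 1** *Let $(P_m)$ be feasible. With probability at least $0.98$, there are a minimizer $x^*$ of (2), an admissible set $S$ and a vector $\mu^*$ such that $(x^*,\mu^*)$ is a $2^{O(L)}$-regular root of $F_S$.*

**Proof** By Sard's theorem, almost surely $b_S$ is a regular value of $(g_i)_{i\in S}$ for every $S$. Let $x^*$ be a minimizer and $S$ its active set. The active gradients are then independent. Since $b>0$, the set $S$ is admissible, and the KKT conditions give a real root $w^*=(x^*,\mu^*)$ of $F_S$.

We first bound $\mu^*$. The function $v(p,b)$ is nonincreasing in each $b_i$, and $|v(p,b)|\le10n$. Hence $\partial v/\partial b_i$ exists almost surely, and $\mathbb E|\partial v/\partial b_i|\le20n/\gamma$.

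Let $i\in S$. By the implicit function theorem, we can move $x^*$ smoothly so that $g_i$ changes by $u$ while the other active constraints keep their values. This gives

$$
v(p,b+ue_i)\le v(p,b)-\mu_i^*u+o(|u|)
$$

for both signs of $u$. Thus $\mu_i^*=-\partial v/\partial b_i$. By Markov's inequality, $\|w^*\|<R$ with probability at least $0.99$, for some $R=2^{O(L)}$.

Next we bound the inverse Jacobian. Fix an admissible $S$ and write $F_S(w)=\Phi(w)-y$, where $y=(-p,b_S)$ is uniform in a cube of side $\gamma$. Almost surely $y$ is a regular value of $\Phi$.

Fix indices $a,l$ and all coordinates of $y$ except $y_l$. Let $\Gamma$ be the set of real $w$ such that $\|w\|<R$, $D\Phi(w)$ is invertible, and $\Phi_r(w)=y_r$ for all $r\ne l$. This is a smooth curve with local coordinate $y_l=\Phi_l(w)$, and on it $dw_a/dy_l=(D\Phi^{-1})_{al}$.

A point of $\Gamma$ with $w_a=u$ and $dw_a/dy_l\ne0$ is a nonsingular root of the square system

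$$
\Phi_r(w)=y_r\ \ (r\ne l),\qquad w_a=u.
$$

For each $u$ there are at most $B_x+B_\mu$ such points. Hence $\int_\Gamma|dw_a|\le2R(B_x+B_\mu)$. Integrating over the other coordinates of $y$ and summing over $a,l$, we obtain

$$
\mathbb E\sum_{\substack{w\in\mathbb R^N,\ \|w\|<R\\F_S(w)=0}}\|DF_S(w)^{-1}\|\ \le\ \frac{2N^2R\,(B_x+B_\mu)}{\gamma}.
$$

The sum of these bounds over all admissible $S$ is $2^{O(L)}$. Markov's inequality completes the proof. □

## 3 Solving the KKT systems

Fix $\omega\in(2,3]$ such that two $n\times n$ matrices of $\ell$-bit integers can be multiplied in $n^\omega(\ell\log n)^{O(1)}$ bit operations. The classical method gives $\omega=3$, and $\omega=2.38$ is allowed by [15]. If $\|A\|,\|A^{-1}\|\le2^\ell$, the Newton–Schulz iteration computes $A^{-1}$ to $\ell$ bits with $O(\ell)$ such products. Our algorithms read only $L^{O(1)}$ leading bits of each input number and of each random real number.

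**Theorem 1** *There is a randomized algorithm for $(P_m)$ that uses*

$$
2^{m_0}\,D(m,n)\,n^{\omega+1}L^{O(1)}
$$

*bit operations and space polynomial in $n$ and $L$. It returns either an $\epsilon$-feasible point or the answer "infeasible". If $(P_m)$ is feasible, it returns an $\epsilon$-solution with probability at least $0.9$. For fixed $m$, the running time is $n^{m+\omega+1}(\log(n/\epsilon))^{O(1)}$.*

Repeating the algorithm and keeping the best point makes the failure probability exponentially small. Theorem 1 follows from Lemma 1 and the next result, in which $L$ is a free parameter.

**Theorem 2** *Let $1\le j\le n$ and $L\ge j\log_2(2n)$, and let $F\in\mathcal H_{n,j}$ with $\|F\|\le1$. There is a randomized algorithm that lists at most $B$ points, using $B\,n^{\omega+1}L^{O(1)}$ bit operations and polynomial working space. With probability at least $0.99$, every $2^L$-regular root of $F$ lies within $2^{-L}$ of a listed point.*

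Nothing is assumed about the other roots of $F$. They may be singular or nonisolated. We need the following standard local estimates.

**Lemma 2** *Let $\|H\|\le2$ and $K\ge1$, and let $w$ be a $K$-regular root of $H$. There are constants $0<c\le1/4$ and $C$ with these properties.*

1. *If $\|w'-w\|\le1/(4K)$, then $\|H(w')\|\ge\|w'-w\|/(2K)$.*
2. *Newton's method converges quadratically to $w$ from every point within $c/K$ of $w$.*
3. *If $\|H'-H\|\le cK^{-4}$, then $H'$ has a $2K$-regular root $w'$ with $\|w'-w\|\le CK^3\|H'-H\|$. This root depends holomorphically on $H'$.*

**Proof** We have $H(w+z)=DH(w)z+H^{(2)}(z)$ with $\|H^{(2)}(z)\|\le2\|z\|^2$. This gives 1 and 2.

For 3, put $s=\|H'-H\|$. The map $z\mapsto z-DH(w)^{-1}H'(w+z)$ has derivative of norm $O(K\|z\|+K^2s)$ for $\|z\|\le1$, and it moves $0$ by $O(K^3s)$. For small $c$ it is therefore a contraction, with ratio $1/2$, of a ball whose radius is a small multiple of $1/K$. Its fixed point gives $w'$. □

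### 3.1 The proof of Theorem 2

We regard systems in $\mathcal H$ as bihomogeneous systems on $\mathbb P^n\times\mathbb P^j$, with extra coordinates $x_0$ and $\mu_0$. A root is *at infinity* if $x_0\mu_0=0$.

**Step 1: the start system.** Put

$$
f_\mu(z)=z^j+\sum_{l=1}^j\mu_lz^{l-1},\qquad \ell_i(x)=\sum_{a=1}^na^{i-1}x_a .
$$

Let $G$ be the system

$$
x_af_\mu(a)=0\ \ (1\le a\le n),\qquad
\ell_i(\ell_i-2)=0\ \ (1\le i<j),\qquad
(\ell_j-1)(\ell_j-3)=0,
$$

divided by a factor $(2n)^{O(j)}$ so that $\|G\|\le1$.

**Lemma 3** *The system $G$ has $B$ explicit roots, all of them $2^{O(L)}$-regular, and no root at infinity.*

**Proof** Choose a set $T\subset\{1,\dots,n\}$ of size $j$. Choose values $\ell_i\in\{0,2\}$ for $i<j$ and $\ell_j\in\{1,3\}$. Let $f_\mu(z)=\prod_{a\in T}(z-a)$, and let $x$ be the unique vector supported on $T$ with these values of $\ell_i$.

By Lagrange interpolation, $f_\mu'(a)x_a$ equals $\ell_j$ plus an integer combination of $\ell_1,\dots,\ell_{j-1}$, for each $a\in T$. This number is odd. Hence

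$$
|x_a|\ge n^{-j}\quad\text{for all }a\in T. \tag{3}
$$

We obtain $B$ distinct roots. At any root, the support of $x$ consists of zeros of $f_\mu$, so (3) shows that there are no other affine roots.

Before scaling, the rows of the Jacobian are

- $f_\mu(a)\,dx_a$ for $a\notin T$, where $|f_\mu(a)|\ge1$;
- $\pm2\,d\ell_i$ for $i\le j$;
- $x_a\,df_\mu(a)$ for $a\in T$.

Solving them in this order requires only two Vandermonde systems with nodes in $T$. By (3), the root and the inverse Jacobian have norm $(2n)^{O(j)}$.

If $x_0=0$, then all $\ell_i(x)$ vanish, so $x$ has at least $j+1$ nonzero entries. But the homogenized $f_\mu$ is a nonzero polynomial in $z$ with at most $j$ zeros, a contradiction. If $x_0=1$ and $\mu_0=0$, then $x$ has at most $j-1$ nonzero entries, which contradicts (3). □

Let $\sigma=2^{-CL}$ with $C$ large. Draw $\tilde F$ and $\tilde G$ independently and uniformly from the balls of radius $\sigma$ about $F$ and $G$ in $\mathcal H$. By Lemma 2, Newton's method takes the roots of $G$ to $B$ distinct roots of $\tilde G$. Also, every $2^L$-regular root of $F$ is within $2^{-L-1}$ of a root of $\tilde F$.

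It therefore suffices to follow the roots of

$$
H_t=(1-t)\tilde G+t\tilde F,\qquad 0\le t\le1 .
$$

Note that $\|H_t\|\le2$ on $[0,1]$ and that $\|\tilde F-\tilde G\|\le4$.

**Step 2: the paths are regular.**

**Lemma 4** *There is $K=2^{O(L)}$ such that, with probability at least $0.99$, for all $t\in[0,1]$ the system $H_t$ has exactly $B$ roots, none at infinity and all $K$-regular.*

**Proof** Let $\Sigma\subset\mathcal H$ be the set of systems that have a singular root or a root at infinity. We show that $\Sigma$ is a hypersurface of moderate degree, that the segment stays away from it, and that this implies regularity.

*(a) The degree of $\Sigma$.* The polynomial $\det DH$ has degree at most $2j$ in $x$ and at most $n-j$ in $\mu$. Let $J_H$ be its bihomogenization in these degrees, multiplied by $x_0\mu_0$. Then $H\in\Sigma$ if and only if $H$ and $J_H$ have a common zero.

The multihomogeneous resultant [24] of these $N+1$ forms vanishes exactly when they have a common zero. Its degree in the coefficients of each form is the Bézout number of the other forms. Hence $\Sigma$ is the zero set of a polynomial of degree at most

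$$
\delta=NB+(2j+1)B_x+(n-j+1)B_\mu=2^{O(L)} .
$$

This polynomial is not identically zero, by Lemma 3.

*(b) The distance from the segment to $\Sigma$.* Let $M=\dim\mathcal H=O(jn^2)$. If $H$ is uniform in a ball of radius $r$ and $s\le r/M^2$, then

$$
\Pr\{\operatorname{dist}(H,\Sigma)\le s\}\le C\delta M^2s^2/r^2 . \tag{4}
$$

Estimates of this kind go back to Renegar [25] and Demmel [16]. We recall the proof. Let $a(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb C^{M-1}$. The volume of $\Sigma$ inside a ball of radius $\rho$ is at most $\delta a(\rho)$, and it is at least $a(\rho)$ if the center lies on $\Sigma$ [13].

Let $V(H)$ be the volume of $\Sigma$ within distance $Ms$ of $H$. If $\operatorname{dist}(H,\Sigma)\le s$, then $V(H)\ge a((M-1)s)\ge a(Ms)/8$. By Fubini's theorem,

$$
\mathbb E\,V(H)\le\delta\,a(r+Ms)\,(Ms/r)^{2M}.
$$

Markov's inequality now gives (4).

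For each $t\in[0,1]$, conditionally on one of $\tilde F$ and $\tilde G$, the system $H_t$ is uniform in a ball of radius at least $\sigma/2$. Apply (4), with $2s$ in place of $s$, on a grid of values of $t$ with spacing at most $s/4$. We get $\operatorname{dist}(H_t,\Sigma)>s$ on all of $[0,1]$, except with probability $O(\delta M^2s/\sigma^2)$. This probability is below $0.01$ for some $s=2^{-O(L)}$.

*(c) Distance implies regularity.* Let $\|H\|\le2$ and $\operatorname{dist}(H,\Sigma)>s$. Then $H$ has exactly $B$ roots. Let $\bar w=(\bar x,\bar\mu)$ be one of them.

Suppose that $\|\bar x\|\ge1$. The unit vectors $X=(0,\bar x)/\|\bar x\|$ and $U=(1,\bar\mu)/\|(1,\bar\mu)\|$ satisfy the homogenized equations up to an error $O(1/\|\bar x\|)$. Subtract from each equation its value at $(X,U)$ times $(X^*x)^2$ or $(X^*x)(U^*\mu)$, according to its bidegree. Here $x,\mu$ denote homogeneous coordinates and $*$ is the conjugate transpose. The result lies in $\Sigma$, so $\|\bar x\|=O(1/s)$. The same argument applies to $\bar\mu$. Thus $\|\bar w\|\le R=C/s$.

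Now suppose that $z=(z_x,z_\mu)$ is a unit vector with $\|DH(\bar w)z\|\le\theta^2$, where $\theta\le1/2$.

- If $\|z_x\|\ge\theta$, subtract from $H$ the affine system $DH(\bar w)z\cdot z_x^*(x-\bar x)/\|z_x\|^2$. Its norm is $O(R\theta)$, and $\bar w$ becomes a singular root.
- If $\|z_x\|<\theta$, put $z'=(0,z_\mu)$. The vector $DH(\bar w)z'$ has norm $O(R\theta)$, and its last $j$ entries vanish. Subtract $DH(\bar w)z'\cdot z_\mu^*(\mu-\bar\mu)/\|z_\mu\|^2$. This system belongs to $\mathcal H$, its norm is $O(R^2\theta)$, and $\bar w$ again becomes a singular root.

In both cases $s=O(R^2\theta)$. Hence $\|DH(\bar w)^{-1}\|=O(s^{-6})$. □

From now on we assume the conclusion of Lemma 4. The roots then form $B$ disjoint analytic paths $w(t)$, which join the roots of $\tilde G$ to all the roots of $\tilde F$.

**Step 3: following one path.** Let $c$ be the constant of Lemma 2, and let $h_0$ be the largest power of two with $16h_0\le cK^{-4}$. Put

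$$
\vartheta=\frac{c}{4K^2},\qquad K'=C_1K\sqrt{NB/h_0}=2^{O(L)},
$$

where the constant $C_1\ge2$ is fixed in Lemma 7. For a vector-valued power series, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. Let $d=O(L)$ be large enough that $K'^2\,4^{-d}$ is a small multiple of $\vartheta$.

**Procedure Track$(I)$.** The input is a dyadic interval $I=[t_0,t_0+h]$ and a point within $c/K$ of $w(t_0)$.

1. Refine the point by Newton's method. Compute the Taylor polynomial $P(u)$ of degree $d$ of $u\mapsto w(t_0+hu)$, with an error of at most $4^{-d}$ in $\|\cdot\|_1$.
2. Compute $\|H_{t_0+hu}(P(u))\|_1$ with an error of at most $\vartheta/2$. If the result is at most $\vartheta$, *accept* the step and return $P(1)$.
3. Otherwise *refuse* the step. Call Track on the left half of $I$, and then on the right half.

**Lemma 5**

1. *Steps 1 and 2 take $n^\omega L^{O(1)}$ bit operations.*
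2. *An accepted step returns a point within $c/K$ of $w(t_0+h)$.*
3. *A step is accepted if $w$ extends holomorphically to the disc $|t-t_0|<4h$ with $\|w\|\le K'$ there. This is always the case when $h\le h_0$.*

**Proof** By Lemma 2(3), $w$ is holomorphic and bounded by $2K$ on the disc $|t-t_0|<4h_0$. This proves the last sentence of 3. It also bounds the Taylor coefficients $a_0,\dots,a_d$ of $w(t_0+hu)$ by $2^{O(Ld)}$.

Comparing coefficients in $H_{t_0+hu}(w(t_0+hu))=0$ expresses $DH_{t_0}(a_0)a_l$ as a quadratic polynomial in $a_0,\dots,a_{l-1}$. So we need one matrix inversion and $O(d^2)$ evaluations of bilinear maps, each costing $O(jn^2)$ operations. Each stage of this recursion magnifies errors by at most $2^{O(Ld)}$, so $L^{O(1)}$ bits suffice. The Newton refinement and step 2 obey the same cost bound. This proves 1.

For 2, let $e(u)=\|P(u)-w(t_0+hu)\|$ for $u\in[0,1]$. By Lemma 2(1), the inequality $e(u)\le1/(4K)$ implies $e(u)\le3K\vartheta<c/K\le1/(4K)$. Since $e$ is continuous and $e(0)\le4^{-d}$, it follows that $e(1)<c/K$.

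For 3, Cauchy's estimates give $\|a_l\|\le K'4^{-l}$. Thus $w(t_0+hu)$ has $\|\cdot\|_1$-norm at most $2K'$, and it differs from $P$ by $O(K'4^{-d})$ in this norm. The norm is submultiplicative, so the residual in step 2 is $O(K'^24^{-d})$. By the choice of $d$, this is at most $\vartheta/2$. □

The algorithm calls Track$([0,1])$ on each of the $B$ paths and refines the endpoints by Newton's method. Lemma 5 alone would allow $1/h_0$ steps per path. It remains to show that the true number is much smaller.

**Step 4: counting the refused steps.** Let

$$
\mathcal C\subset\mathbb P^1\times\mathbb P^n\times\mathbb P^j
$$

be the set defined by the homogenized equations $H_t(w)=0$, where $t$ is now complex. Let $\pi:\mathcal C\to\mathbb P^1$ be the projection to $t$. We write $e(z)$ for the ramification index of $\pi$ at $z\in\mathcal C$.

**Lemma 6** *Almost surely $\mathcal C$ is a smooth curve, $\pi$ is finite of degree $B$, and*

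$$
\sum_{z\in\mathcal C}(e(z)-1)\le6j^2nB .
$$

*An equation of bidegree $(1,1)$ in $(x,\mu)$ that vanishes on no component of $\mathcal C$ has at most $3j^2nB$ zeros on $\mathcal C$.*

**Proof** The pair $(\tilde G,\tilde F)$ has a density on $\mathcal H^2$. So, almost surely, the equations of $\mathcal C$ are general members of base-point-free linear systems. By Bertini's theorem, $\mathcal C$ is a smooth curve.

The pairs consisting of a system and one of its roots form a vector bundle over $\mathbb P^n\times\mathbb P^j$, whose total space is irreducible of dimension $M$. By Lemma 3, the pairs with a nonisolated root form a proper closed subset. Hence the systems with infinitely many roots have codimension at least two, and a general line misses them. Thus $\pi$ is finite.

Let $\tau,\xi,\zeta$ be the hyperplane classes of the three factors. The class of $\mathcal C$ is $(\tau+2\xi)^j(\tau+\xi+\zeta)^n$. Therefore

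$$
\tau\cdot\mathcal C=B,\qquad \xi\cdot\mathcal C=B_x,\qquad \zeta\cdot\mathcal C=B_\mu .
$$

Together with (1), this gives the degree of $\pi$ and the last assertion.

The canonical class of the ambient space is $-2\tau-(n+1)\xi-(j+1)\zeta$. By the adjunction and Riemann–Hurwitz formulas [19], the ramification divisor of $\pi$ has class

$$
N\tau+(2j-1)\xi+(n-j-1)\zeta .
$$

Its degree is $NB+(2j-1)B_x+(n-j-1)B_\mu$, which is at most $6j^2nB$ by (1). □

**Lemma 7** *The total number of refused steps, over all $B$ paths, is $O(j^2nBL)$.*

**Proof** Let $\mathcal D$ be the set of pairs $(w,I)$ such that $w$ is a path, $I=[t_0,t_0+h]$ is dyadic with $h\ge h_0$, and $w$ extends holomorphically to $|t-t_0|<8h$. Then $|\mathcal D|\le2B/h_0$. For each such pair, choose a point $t^*$ that maximizes $\|w\|$ on the disc $|t-t_0|\le4h$.

For a uniformly random unit vector $g\in\mathbb C^N$ and a fixed $y\ne0$, we have $\Pr\{|g^Ty|\le\theta\|y\|\}\le N\theta^2$. So we can fix a unit vector $g$ such that

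$$
\|w(t^*)\|\le2\sqrt{NB/h_0}\ |g^Tw(t^*)|\qquad\text{for all }(w,I)\in\mathcal D. \tag{5}
$$

This vector is used only in the analysis.

Let $Z\subset\mathcal C$ consist of the ramification points of $\pi$, the points where $x_0\mu_0=0$, and the points where $g^Tw=\pm2K$. By Lemma 4, no point of $Z$ lies over $[0,1]$. Every component of $\mathcal C$ has points over $[0,1]$, so Lemma 6 applies to each of the last three equations. It gives

$$
\sum_{z\in Z}e(z)\le21j^2nB. \tag{6}
$$

Call a pair $(w,I)$ with $h\ge h_0$ *free* if $w$ extends over the disc $|t-t_0|<8h$ to a holomorphic section of $\pi$ that avoids $Z$.

*A free step is accepted.* A free pair belongs to $\mathcal D$. On the disc, the function $g^Tw$ omits the two values $\pm2K$, and $|g^Tw(t_0)|\le K$. Schottky's theorem states that a holomorphic function on the unit disc that omits $0$ and $1$, and has modulus at most $1$ at the center, is bounded by an absolute constant on the disc of radius $1/2$. Applied to $(g^Tw+2K)/(4K)$, it gives $|g^Tw(t^*)|=O(K)$. By (5), we get $\|w\|\le K'$ on $|t-t_0|\le4h$, for a suitable absolute constant $C_1$. Lemma 5(3) now applies.

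*Few pairs are not free.* Fix $I$ and a path $w$. Lift each radius of the disc $|t-t_0|<8h$ to $\mathcal C$, starting at $(t_0,w(t_0))$. The map $\pi$ is proper, and it is locally biholomorphic outside $Z$. So each lift continues uniquely until it meets $Z$. If no lift meets $Z$, the lifts fit together to a holomorphic section, and the pair is free.

Otherwise some lift first meets $Z$ at a point $z$ with $0<|\pi(z)-t_0|<8h$. Charge the pair to $z$. The segment from $t_0$ to $\pi(z)$ has at most $e(z)$ lifts that end at $z$ and avoid $Z$ before that. Each of them has a single starting point. Thus, for this $I$, at most $e(z)$ paths are charged to $z$.

For each length $h$, a point $z$ is charged by at most $17$ intervals. By (6), there are $O(j^2nB)$ refused steps of each length. By Lemma 5(3), only the $O(L)$ dyadic lengths above $h_0$ can be refused. □

Each refused step creates two calls, so Track is called $O(j^2nBL)$ times in all. Since $j\le L$, Lemma 5 bounds the total cost by $B\,n^{\omega+1}L^{O(1)}$. We abort the computation if it exceeds this bound or the depth $\log_2(1/h_0)$. This happens only when Lemma 4 fails or on a null event. The paths are followed one at a time, so the working space is polynomial. This proves Theorem 2. □

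### 3.2 The proof of Theorem 1

Draw $p$ and $b$ as in Section 2. For each admissible $S\ne\emptyset$, scale $F_S$ to norm at most one and apply Theorem 2 with the parameter $CL$, where $C$ is large. For $S=\emptyset$ the system is linear, and we solve it directly to the same accuracy.

For each listed point $(x,\mu)$ with $\|x\|\le2$, evaluate $q_0,\dots,q_m$ at $\operatorname{Re}x$ with an error of at most $\epsilon/10$. Among the points whose computed violations are at most $\epsilon/2$, return one with the least computed objective value. If there is none, answer "infeasible". Any returned point is $\epsilon$-feasible.

Suppose that $(P_m)$ is feasible. With probability at least $0.98\cdot0.99>0.9$, Lemma 1 holds and Theorem 2 succeeds for the set $S$ that it provides. One candidate is then so close to $x^*$ that all $q_i$ differ from their values at $x^*$ by at most $\epsilon/20$. This candidate passes the test. The returned point therefore has objective value at most

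$$
v(P_m)+\frac\epsilon4+\frac\epsilon{20}+\frac{2\epsilon}{10}\le v(P_m)+\epsilon .
$$

Finally, the sum of $B$ over all admissible sets is at most $2^{m_0}D(m,n)$. □

## 4 $(P_m)$ over $m$ ellipsoids: a lower bound

The *minimum-weight $k$-clique hypothesis* (see [1,4]) is the following statement. For every $k\ge3$ and $\eta>0$ there is a constant $a$ such that no randomized algorithm finds a minimum-weight $k$-clique in time $O(\nu^{k-\eta})$, in graphs with $\nu$ vertices and integer edge weights in $[0,\nu^a]$.

**Theorem 3** *Fix $m\ge4$ and $0<\eta<1$. Consider the instances of $(P_m)$ in which all constraints are strictly convex inequalities and $x=0$ is a Slater point. Suppose that a randomized algorithm finds an $\epsilon$-solution of every such instance, with probability at least $2/3$, in time $n^{m-1-\eta}(\log(n/\epsilon))^{O(1)}$. Then the minimum-weight $k$-clique hypothesis fails for $k=m-1$.*

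Encoding vertices by points of a convex curve, as in [20], would spend two constraints on each vertex of the clique. We spend only one. The idea is to make several vectors parallel to one common vector, so that all the vertices share a single normalization.

**Proof** Constants in this proof may depend on $k$ and $a$. Take $k$ copies of the vertex set, and give a prohibitive weight to nonadjacent or equal vertices. The task becomes to minimize

$$
W(y)=\sum_{l<l'}y_l^TW_{ll'}\,y_{l'}
$$

over $y=(y_1,\dots,y_k)$, where each $y_l\in\mathbb R^\nu$ is a standard basis vector. The matrices $W_{ll'}$ have integer entries of size $\nu^{O(1)}$. Let $W^*$ be the minimum.

Let $\Lambda=\nu^{O(1)}$, $\Lambda\ge1$, be a Lipschitz constant of $W$ on the ball $\|y\|^2\le k+1$. Put

$$
\beta=30\Lambda^2\nu^3,\qquad \delta=\frac1{20k^3\beta},\qquad A=\frac1\nu\operatorname{diag}(1,\dots,\nu).
$$

Choose a rational $r>0$ with $k+\delta\le r^2\le k+2\delta$.

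*The instance.* For $l=1,\dots,k$, let $z_l=(z_{l1},\dots,z_{lk})\in\mathbb R^{k\nu}$, where $z_{ll}$ stands for $Ay_l$ and the other blocks are free. Collect the free blocks in a vector $z'$. Introduce also $u\in\mathbb R^k$ and $u_0\in\mathbb R$. The variable of $(P_m)$ is

$$
x=(y,\ \delta z',\ \delta u,\ u_0)/r\in\mathbb R^n,\qquad n=k^2\nu+k+1 .
$$

Put $s=1-\|x\|^2$ and $g_l=z_l^Ty$. Choose $\Gamma=\nu^{O(1)}$, $\Gamma\ge1$, such that $|g_l|,|u_l|\le\Gamma$ whenever $\|x\|\le1$. The $k+1=m$ constraints are

$$
s\ge0,\qquad g_l-u_l+2\Gamma s\ge0\quad(l=1,\dots,k). \tag{7}
$$

Each $g_l$ is a quadratic form in $x$ of norm at most $\Gamma$, so these constraints are strictly convex. At $x=0$ they hold with slack at least one. The objective is $q_0=W(y)+\beta\Psi$, where

$$
\Psi=\sum_{l=1}^k\left[\|z_l\|^2+\frac{-u_l^2+2\Gamma(g_l-u_l)+8\Gamma^2s}{r^2}+(\mathbf 1^Ty_l-1)^2\right].
$$

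*Every clique gives a feasible point.* Let $y_l=e_{i_l}$ for each $l$. Take $z_l=(i_l/\nu)y$, which agrees with $z_{ll}=Ay_l$, and take $u_l=g_l$. Since $\delta^2(\|z'\|^2+\|u\|^2)\le\delta$, we can choose $u_0$ so that $s=0$. Then (7) holds, and

$$
\Psi=\sum_l(i_l/\nu)^2\,k\,(1-k/r^2)\le2k\delta .
$$

Hence $v(P_m)\le W^*+0.1$.

*Every feasible point gives a clique.* Let $x$ satisfy (7). We have $0\le g_l+u_l+2\Gamma\le4\Gamma$ and $g_l-u_l\ge-2\Gamma s$. Therefore

$$
g_l^2-u_l^2+2\Gamma(g_l-u_l)+8\Gamma^2s=(g_l-u_l)(g_l+u_l+2\Gamma)+8\Gamma^2s\ge0 .
$$

Put $\lambda_l=g_l/r^2$. Since $\|y\|\le r$,

$$
\|z_l\|^2-g_l^2/r^2\ \ge\ \|z_l-\lambda_ly\|^2\ \ge\ \|(A-\lambda_lI)y_l\|^2 .
$$

It follows that

$$
\Psi\ge\sum_l\Big[\|(A-\lambda_lI)y_l\|^2+(\mathbf 1^Ty_l-1)^2\Big]. \tag{8}
$$

Let $i_l/\nu$ be the eigenvalue of $A$ nearest to $\lambda_l$, and put $\hat y=(e_{i_1},\dots,e_{i_k})$. Every other eigenvalue is at distance at least $1/(2\nu)$ from $\lambda_l$. So the entries of $y_l$ other than the $i_l$-th have squared norm at most $4\nu^2\|(A-\lambda_lI)y_l\|^2$. The $i_l$-th entry is then controlled by $\mathbf 1^Ty_l-1$. From (8) we get $\|y-\hat y\|^2\le12\nu^3\Psi$. Consequently,

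$$
q_0(x)\ge W(\hat y)-\Lambda\sqrt{12\nu^3\Psi}+\beta\Psi\ge W(\hat y)-\frac{3\Lambda^2\nu^3}{\beta}=W(\hat y)-0.1. \tag{9}
$$

*The tolerance.* All coefficients have size $\nu^{O(1)}$. Normalize them, and take $\epsilon=\nu^{-C}$ with $C$ large. An $\epsilon$-solution $\hat x$ violates (7) by at most $\theta=\nu^{O(1)}\epsilon$. By convexity and the slack at the origin, $x=\hat x/(1+\theta)$ is feasible. For large $C$ it satisfies $q_0(x)\le W^*+0.2$, in the original scale.

By (9), $W(\hat y)\le W^*+0.3$. The weights are integers, so $\hat y$ is optimal. The reduction takes $\nu^2(\log\nu)^{O(1)}$ time, and $n=O(\nu)$. We have therefore solved the clique problem in time $O(\nu^{k-\eta/2})$, for every $a$. □

## 5 Examples

The first example shows why the degree of the predictor has to grow with the precision.

**Example 1** For small $\eta>0$, consider the homotopy

$$
(2-t)x_1=1,\qquad (x_2-x_1)^2=\eta^2 .
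$$

Its paths are $x_1=1/(2-t)$, $x_2=x_1\pm\eta$. They stay at distance $2\eta$, and the inverse Jacobian has norm of order $1/\eta$ throughout. A Taylor predictor of fixed degree $d$ has an error of order $h^{d+1}$. To remain closer to its own path than to the other one, it needs on the order of $\eta^{-1/(d+1)}$ steps.

Both paths, however, are holomorphic in $|t|<2$. A Taylor polynomial of degree $O(\log(1/\eta))$ covers $[0,1]$ in one step. The poor conditioning affects only the degree and the working precision.

The second example shows that a duality gap is no obstacle to the method.

**Example 2** Example 2 of [22] is the problem

$$
\begin{aligned}
\min\ &2.5x_1^2+2x_1x_2+x_2^2+3x_3^2\\
\text{s.t. }\ &-2x_1x_2\le0,\quad x_2^2-x_1^2\le0,\quad \|x\|^2=1 .
\end{aligned}
$$

It has Property J. Its optimal value is $2.5$, while its SDP value is $1.75$.

At the minimizer $x^*=(1,0,0)^T$, the first inequality and the sphere constraint are active, with multipliers $1$ and $-2.5$. The Hessian of the Lagrangian is $\operatorname{diag}(0,-3,1)$. It is indefinite, so these multipliers give no SDP certificate.

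The active gradients $(0,-2,0)^T$ and $(2,0,0)^T$ are independent, and the Hessian equals $1$ on the tangent direction $(0,0,1)^T$. Hence $x^*$ gives a regular root of a system in $\mathcal H_{3,2}$. Theorem 2 finds it at the end of one of $2^2\binom32=12$ paths.

## 6 Concluding remarks

We have shown that $(P_m)$ can be solved globally, up to a tolerance $\epsilon$ and by a randomized algorithm, in time essentially proportional to the generic number of its complex KKT points. For fixed $m\ge4$ and polylogarithmic dependence on $1/\epsilon$, the optimal exponent of $n$ is at most $m+\omega+1$. Under the minimum-weight clique hypothesis, it is at least $m-1$.

Several questions remain open. We have not determined the additive constant in the exponent, and specialized methods can be faster for small $m$, as they are for $m=1$. Our solutions are $\epsilon$-feasible rather than exactly feasible, and we do not know whether exact feasibility can be decided within the same bound. It would also be interesting to remove the randomization and to test the step rule numerically.
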